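# The Smallest Simultaneous Prediction Region for Individual Treatment Effects under Many Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

For one counterfactual outcome, the smallest prediction set is the highest predictive density (HPD) set. Under multivalued treatments a unit has $m$ counterfactual outcomes, and their joint density is not identified. We ask what replaces the HPD set when all $m$ individual treatment effects must be covered together, whatever the dependence among the potential outcomes. Under regularity conditions, we determine the minimum volume up to a factor $1+o(1)$ as $m\to\infty$. Cap each marginal density at the height that leaves mass $\alpha$, and renormalize. The minimum volume is asymptotic to $e^{H}/(\sqrt{2\pi}\,\sigma)$, where $H$ and $\sigma^2$ are the entropy and the log-density variance of the product of the capped densities. A sum of truncated log-density scores attains this volume, and the efficient region is asymptotically unique. Its width per treatment stays bounded, whereas the Bonferroni width diverges for unbounded outcomes. We also give a weighted conformal procedure that calibrates on separate treatment groups, has a finite-sample coverage guarantee, and attains the optimal constant when the scores and weights are estimated accurately enough.

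## 1. Introduction

Individual treatment effects (ITE) vary even among units with the same covariates, so they are naturally reported through prediction sets. Lei and Candès [2] constructed such sets for binary treatments by weighted conformal prediction [3]. Ge, Li and Zhao [1] treated multivalued treatments using the HPD score of Izbicki et al. [4]. They showed convergence to the smallest possible set for any one comparison.

With several treatments, however, a unit has several effects. A statement such as "none of the alternatives would have helped this patient much" concerns all of them. Extending the efficiency theory of [1] to this vector meets two obstacles.

- **There is no joint HPD set to estimate.** Two potential outcomes are never observed on the same unit. A valid region must therefore cover under every coupling of the marginal laws.
- **Products of HPD sets become too large.** The Bonferroni correction moves each side of the box further into the tails whenever a treatment is added.

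Earlier work addresses related questions. Ohn [5] develops a minimax theory of conformal HPD sets. Zhang and Richardson [6] study ITE intervals under unknown coupling for two treatments, and Zheng and Jin [7] optimize sets for the outcome realized under a policy. The closest results concern validity under arbitrary dependence. Kellerer's duality [8] describes all valid sets, Vovk, Wang and Wang [9] use duality to study admissible ways of merging $p$-values, and Côté and Wang [10] compute worst-case probabilities for several classes of sets. Worst-case quantiles of a *given* long sum are known to approach its worst-case expected shortfall [11]. These results do not identify the smallest valid set. Sharp asymptotics for smallest sets are classical for *independent* coordinates [12], but we know of no counterpart under arbitrary dependence.

We make three contributions.

- **The optimal volume and shape.** Theorem 1 gives the minimum volume with its exact constant and shows that the efficient region is asymptotically unique. The lower bound covers all Borel regions, including those that depend on the factual outcome.
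- **Units with no observed outcome.** Corollary 1 shows that, under a mild smoothness condition, losing the factual outcome costs at most a factor $O(m)$ in volume. The optimal width per treatment is therefore unchanged.
- **An efficient conformal procedure.** Theorems 2 and 3 give finite-sample coverage and asymptotic efficiency without any joint observations.

Section 2 formulates the problem, Section 3 states the results, and Section 4 evaluates them for three outcome distributions. The proofs of these results are in the Appendix.

## 2. Background

### 2.1 Potential Outcomes and Simultaneous Coverage

Let $X$ be the covariates, $T\in\{0,\dots,m\}$ the treatment, and $Y(0),\dots,Y(m)$ the real-valued potential outcomes. Units are i.i.d., and the identification conditions are those of [1].

**Assumption 1** (SUTVA). Units do not interfere, and the observed outcome is $Y=Y(T)$.

**Assumption 2** (Unconfoundedness). $Y(k)\perp\!\!\!\perp T\mid X$ for each $k$.

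**Assumption 3** (Positivity). $P(T=k\mid X)>0$ for each $k$.

Label the treatment received by the test unit as $0$. Its effects are $Y(k)-Y(0)$, $1\le k\le m$. Since $Y(0)$ is observed, a region for $(Y(1),\dots,Y(m))$ translates into an ITE region of the same volume.

Fix $X=x$, and let $f_k$ be the conditional density of $Y(k)$. Let $\Pi$ be the set of laws on $\mathbb R^{m+1}$ with marginals $f_0,\dots,f_m$. Every member of $\Pi$ is compatible with the observed data and Assumptions 1–3.

A *rule* is a Borel set $C\subseteq\mathbb R^{m+1}$. On observing $Y(0)=y_0$, it reports its section $C(y_0)\subseteq\mathbb R^m$. In particular, rules are not randomized. A rule is *valid* if $\pi(C)\ge1-\alpha$ for all $\pi\in\Pi$. Writing $|\cdot|$ for Lebesgue measure, define

$$
\mu(C)=\int|C(y_0)|\,f_0(y_0)\,dy_0,\qquad \Lambda_m=\inf\{\mu(C):C\text{ is valid}\}.
$$

We identify $D\subseteq\mathbb R^m$ with the rule $\mathbb R\times D$, and call $\mu(C)^{1/m}$ the *width per treatment*. Throughout, $\alpha\in(0,1)$ is fixed.

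### 2.2 Validity under Arbitrary Dependence

Kellerer [8, Corollary 2.18] proved that, for every Borel $A\subseteq\mathbb R^{m+1}$,

$$
\sup_{\pi\in\Pi}\pi(A)=\inf\Big\{\sum_{k=0}^m\int e_kf_k:\ e_k\text{ bounded Borel},\ \sum_{k=0}^m e_k(y_k)\ge\mathbf 1_A(y)\text{ for all }y\Big\}.
$$

We use the following standard consequence.

**Lemma 1.** *If $C$ is valid, there are Borel functions $e_k:\mathbb R\to[0,1]$ with $\sum_{k=0}^m\int e_kf_k\le\alpha$ and $\{y:\sum_{k=0}^m e_k(y_k)<1\}\subseteq C$.*

**Proof.** Take $A=C^c$. Feasible functions satisfy $\sum_k\inf e_k\ge0$, so adding constants that sum to zero makes them all nonnegative. Truncating at $1$ then preserves feasibility. By weak compactness in $L^2$ and Mazur's lemma, there is a minimizing sequence whose $k$th component converges $f_k$-almost everywhere for each $k$. The pointwise upper limits are feasible and attain the infimum. $\square$

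## 3. Methodology and Theory

### 3.1 The Capped Density and the Optimal Region

Let $c_k>0$ be the unique solution of $\int\min(f_k,c_k)=\alpha$. Define the *capped density* and its *score* by

$$
q_k=\frac{\min(f_k,c_k)}{\alpha},\qquad s_k=\max\Big(\log\frac{c_k}{f_k},\,0\Big).
$$

Then $q_k=(c_k/\alpha)e^{-s_k}$. The score vanishes on the HPD set $\{f_k\ge c_k\}$, and it penalizes both the tails and any deep gaps between modes.

Let $b_k$ and $v_k$ be the mean and variance of $s_k$ under $q_k$. The differential entropy of $q_k$ is $h_k=\log(\alpha/c_k)+b_k$. Since $f_k=\alpha q_k$ wherever $s_k>0$,

$$
\int s_kf_k=\alpha b_k. \tag{1}
$$

Put

$$
B=\sum_{k=1}^mb_k,\qquad H=\sum_{k=1}^mh_k,\qquad\sigma^2=\sum_{k=1}^mv_k,\qquad
C^*=\Big\{y\in\mathbb R^m:\sum_{k=1}^ms_k(y_k)\le B\Big\}.
$$

The capped density has a simple interpretation. On an event of probability $\alpha$, the outcome $Y(k)$ can have any density $p\le f_k/\alpha$, and a coupling can use the same event for every $k$. Among these densities $q_k$ has the largest entropy, because (1) gives

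$$
-\int p\log p\le-\int p\log q_k=\log(\alpha/c_k)+\int ps_k\le h_k.
$$

This is the reasoning behind coding theorems for mixed sources [13], and capping is familiar from smooth entropies [14]. It suggests the exponent $H$. To obtain the volume itself we impose two conditions. The densities may depend on $m$ and $x$, and both conditions are uniform in $m$, $x$ and $1\le k\le m$.

**Assumption 4.** There is $M<\infty$ such that $f_k\le Mc_k$ and $\int s_k^4q_k\le M$.

**Assumption 5.** For all $0<t_1<t_2<\infty$, the quantity $|\int e^{its_k}q_k|$ is bounded away from $1$ on $t_1\le|t|\le t_2$.

Both conditions are unaffected by shifting or rescaling individual outcomes. They hold for any fixed, positive, bounded density $f$ with null level sets and $\int f|\log f|^4<\infty$, since the law of its score has a nonzero atomless part. By continuity, they hold uniformly over finite Gaussian mixtures whose parameters lie in a compact set with positive variances. This includes the heteroscedastic bimodal noise used in [1].

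**Theorem 1 (Optimal volume and shape).**

1. *For every $m$ with $B<\infty$, the region $C^*$ is valid and $|C^*|\le e^H$.*
2. *Under Assumptions 4 and 5, as $m\to\infty$,*
$$
\Lambda_m\sim|C^*|\sim\frac{e^H}{\sqrt{2\pi}\,\sigma}.
$$
3. *Under the same assumptions, any valid rules $C_m$ with $\mu(C_m)\sim\Lambda_m$ satisfy $\mu(C_m\,\Delta\,C^*)=o(\Lambda_m)$, where $\Delta$ denotes symmetric difference.*

Thus $C^*$ plays the role for many treatments that the HPD set plays for one. It ignores the factual outcome, so using that outcome only for translation, as in [1], loses nothing asymptotically.

Computing $|C^*|$ is an argument of Bahadur–Rao type [15]. The difficulty is the lower bound, because the functions in Lemma 1 may be discrete, may differ across treatments, and may change with $m$. The inequalities of Feige [16] and Ling [17] bound the *probability* that such a sum is small under a product law. Volume, however, is sensitive to changes of order one in a log-density that fluctuates on the scale $\sqrt m$. We therefore regress the competing sum on $\sum_ks_k$ with Huber's loss [18], and show that any residual that is not negligible increases the volume.

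The theorem also applies to a unit that has not yet been treated. Let $\Lambda_m^{\rm pre}$ be the infimum of $|D|$ over Borel sets $D\subseteq\mathbb R^m$ that contain $(Y(k)-Y(0))_{k=1}^m$ with probability at least $1-\alpha$ under every $\pi\in\Pi$. This vector determines all pairwise effects.

**Corollary 1.** *Suppose that Assumptions 4 and 5 hold for $0\le k\le m$, that $h_0$ is bounded above, and that*
$$
s_k(y+t)\le s_k(y)+M|t|\{1+s_k(y)\}\qquad\text{for all }k,\ y\text{ and }|t|\le1.
$$
*Then $\Lambda_m\le\Lambda_m^{\rm pre}\le O(m)\Lambda_m$. In particular, $(\Lambda_m^{\rm pre}/\Lambda_m)^{1/m}\to1$.*

These conditions hold, for example, for Gaussian outcomes with variances bounded away from $0$ and $\infty$.

### 3.2 Weighted Conformal Calibration

No unit reveals the total score $\sum_ks_k$, so its quantiles cannot be calibrated. Its mean can be calibrated one treatment at a time. The construction below draws on conformal risk control [19], conformal $e$-prediction [20] and covariate-shift weighting [3].

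Let $P_k$ be the law of $X$ given $T=k$, and let $w_k=dP_0/dP_k$. We condition on all treatment labels.

- **Step 1 (Training).** On a training sample, estimate $f_k(\cdot\mid x)$ and compute plug-in versions $\hat s_k(x,y)\ge0$ and $\hat B(x)\in(0,\infty)$. Estimate the weights by functions $\hat w_k$ with values in $[0,\bar w]$ and positive $P_k$-mean. Any estimators may be used, including the kernel estimators of [1].

- **Step 2 (Calibration scores).** Set $V_k(x,y)=\min\{\hat s_k(x,y)/\hat B(x),\,2\}$. For the $n_k$ calibration units in group $k\ge1$, compute $V_{ki}=V_k(X_{ki},Y_{ki})$ and $W_{ki}=\hat w_k(X_{ki})$.

- **Step 3 (Threshold).** Compute
$$
\hat a_k=\frac{\sum_iW_{ki}V_{ki}+2\bar w}{\sum_iW_{ki}+\bar w},\qquad\hat\tau=\frac1\alpha\sum_{k=1}^m\hat a_k.
$$

- **Step 4 (Prediction region).** Let $\hat C(x)=\{y\in\mathbb R^m:\sum_kV_k(x,y_k)\le\hat\tau\}$. Report $\hat C_{\rm ITE}=\hat C(X)-(Y,\dots,Y)$ for the test unit.

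**Theorem 2 (Finite-sample coverage).** *Under Assumptions 1–3, conditionally on the training sample and for any dependence among the potential outcomes,*
$$
\mathbb P\Big((Y(k)-Y(0))_{k=1}^m\in\hat C_{\rm ITE}\ \Big|\ T=0\Big)\ge1-\alpha-\frac12\sum_{k=1}^m\Delta_k,
$$
*where $\Delta_k=\mathbb E_{P_k}\big|\hat w_k/\mathbb E_{P_k}\hat w_k-w_k\big|$.*

The error term vanishes when the weights are correct up to scale, as in a randomized experiment. For efficiency we also need accurate scores. Let $n=\min_kn_k$.

**Assumption 6.** The bound $\bar w$ is fixed. There is a sequence $\varepsilon\to0$ such that, with probability tending to one, for all $k$, $x$ and $y$,
$$
(1-\varepsilon)s_k-\varepsilon\le\hat s_k\le(1+\varepsilon)s_k+\varepsilon,\qquad|\hat B/B-1|\le\varepsilon,\qquad\mathbb E_{P_k}|\hat w_k-w_k|\le\varepsilon.
$$

For Gaussian outcomes, the first two conditions hold when the standardized errors of the fitted means and standard deviations are uniformly at most a small constant times $\varepsilon$.

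**Theorem 3 (Asymptotic efficiency).** *Suppose that Assumptions 1–6 hold, $m\to\infty$ and $m/n\to0$. The following statements hold uniformly in $x$.*

1. *Given the data and $X=x$, the coverage of $\hat C(x)$ is at least $1-\alpha-o_p(1)$ under every coupling. Moreover, $|\hat C(x)|^{1/m}\le\{1+o_p(1)\}\Lambda_m(x)^{1/m}$.*
2. *If also $m\varepsilon\to0$ and $m^2/n\to0$, then $|\hat C(x)\,\Delta\,C^*(x)|/\Lambda_m(x)=o_p(1)$. Hence $|\hat C(x)|/\Lambda_m(x)\to1$ in probability.*

## 4. Numerical Illustration

Suppose that all $f_k$ are translates of one positive density $f$ satisfying Assumptions 4 and 5. By Theorem 1, the optimal width per treatment converges to the finite constant $e^{h_1}$.

No box has bounded width. A valid box must have marginal miscoverages summing to at most $\alpha$, because a coupling can make the noncoverage events as disjoint as their probabilities allow. At least half of its sides then have miscoverage at most $2\alpha/m$, so their lengths diverge. The other sides have lengths bounded below.

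For symmetric unimodal $f$, the cap is $f(r)$, where $2rf(r)+\int_{|y|>r}f=\alpha$. For standard Gaussian outcomes and $\alpha=0.1$ this gives, after rounding,

$$
C^*=\Big\{y:\ \frac1m\sum_{k=1}^m(y_k^2-6.251)_+\le0.224\Big\}.
$$

Table 1 evaluates the formulas directly, without simulation.

**Table 1.** Width per treatment at $\alpha=0.1$. The Bonferroni boxes use HPD sets at level $\alpha/m$.

| Density | Upper bound $e^{h_1}$ for $C^*$, all $m$ | Box, $m=10$ | Box, $m=100$ | Box, $m=1000$ |
|---|---|---|---|---|
| Standard Gaussian | 6.39 | 5.15 | 6.58 | 7.78 |
| $\frac12e^{-\lvert y\rvert}$ | 12.00 | 9.21 | 13.82 | 18.42 |
| $(1+\lvert y\rvert)^{-3}$ | 23.7 | 18.0 | 61.2 | 198.0 |

At $m=100$, the box volumes exceed the nonasymptotic bound $e^H$ by factors of about $20$, $10^6$ and $10^{41}$. At $m=10$, the boxes are smaller than this bound. The improvement therefore concerns large treatment sets, such as factorial designs, and in these examples it begins earlier for heavier tails.

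## 5. Conclusion

When all individual effects of many treatments are covered simultaneously, the optimal volume is governed by the entropy of the capped marginal densities. An additive score attains the exact asymptotic constant, determines the efficient shape, and can be calibrated from separate treatment groups. Our results do not give the exact minimizer for fixed $m$. For an untreated unit, they determine the volume only up to the factor in Corollary 1.

## Appendix: Proofs

### A.1 Auxiliary Lemmas

In A.1 and A.2, let $Y_0\sim f_0$ and $Y_k\sim q_k$, $1\le k\le m$, be independent. Set

$$
Z_0=0,\qquad Z_k=s_k(Y_k)-b_k\quad(k\ge1),\qquad Z=\sum_kZ_k.
$$

Assumptions 4 and 5 are in force in A.1. The fourth moments of the $Z_k$ are then uniformly bounded. Also $v_k\ge1-|\mathbb Ee^{iZ_k}|^2$ is bounded away from zero for $k\ge1$, so $\sigma^2\asymp m$. A Taylor expansion near zero, together with Assumption 5 elsewhere, shows that for each $t_2$ there is $\kappa>0$ with

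$$
1-|\mathbb Ee^{itZ_k}|^2\ge\kappa t^2\qquad(|t|\le t_2,\ k\ge1). \tag{2}
$$

Let $\psi(r)=\max\{-1,\min(r,1)\}$. Huber's loss is the convex function

$$
L(r)=\tfrac12\psi(r)^2+|r-\psi(r)|,\qquad L'=\psi.
$$

The first lemma is a limit theorem that is local in one coordinate only; compare [21]. We prove it because the second coordinate has no regularity.

**Lemma 2.** *Let $I\subseteq\{0,\dots,m\}$ omit at most two indices. For $k\in I$, let $R_k$ be a mean-zero function of $Y_k$, and suppose that*
$$
\sum_{k\in I}\mathbb EL(R_k)\le1,\qquad\sum_{k\in I}\mathbb E[Z_k\psi(R_k)]=O(1).
$$
*Write $Z_I$ and $R_I$ for the sums over $I$.*

*(a) We have $\mathbb E|R_I|\le4$ and $\sup_z\mathbb P(z\le Z_I\le z+1)=O(1/\sigma)$.*

*(b) Along any subsequence on which $R_I\Rightarrow R_\infty$, and for any $z_m=o(\sigma)$, the measures $\sqrt{2\pi}\,\sigma\,\mathrm{Law}(Z_I-z_m,R_I)$ converge vaguely to $\mathrm{Leb}\otimes\mathrm{Law}(R_\infty)$. In particular, for every nonnegative lower semicontinuous $F$,*
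$$
\liminf\sqrt{2\pi}\,\sigma\,\mathbb EF(Z_I-z_m,R_I)\ge\int\mathbb EF(z,R_\infty)\,dz. \tag{3}
$$

**Proof.** Sums and products run over $I$. Put $A_k=\psi(R_k)$ and $\theta_k=\mathbb EA_k^2$. Then $\sum\theta_k\le2$ and $\sum\mathbb E|R_k-A_k|\le1$. Centering $A_k$ and $R_k-A_k$ separately gives $\mathbb E|R_I|\le\sqrt2+2\le4$.

Let $\chi_k(t,u)=\mathbb Ee^{itZ_k+iuR_k}$ and $\chi=\prod\chi_k$.

*Domination.* Apply $1-\cos a\le2\{1-\cos(a+b)\}+2(1-\cos b)$ to the difference of two independent copies of $(tZ_k,uR_k)$. This gives

$$
1-|\chi_k(t,u)|^2\ge\tfrac12\{1-|\chi_k(t,0)|^2\}-\{1-|\chi_k(0,u)|^2\}.
$$

For fixed $u$, the last term in braces is at most $2\mathbb E(1-\cos uR_k)=O(\theta_k)$. Since $|\chi|^2\le\exp\{-\sum(1-|\chi_k|^2)\}$, inequality (2) yields, for fixed $u$ and $t_2$ and some $\kappa'>0$,

$$
|\chi(t/\sigma,u)|\le O(1)\,e^{-\kappa't^2}\qquad(|t|\le t_2\sigma). \tag{4}
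$$

*Factorization.* Fix $t$ and $u$. Put $p_k=\chi_k(t/\sigma,0)\chi_k(0,u)$ and

$$
d_k=\chi_k(t/\sigma,u)-p_k=\mathbb E\big[\{e^{itZ_k/\sigma}-\chi_k(t/\sigma,0)\}\{e^{iuR_k}-1\}\big].
$$

The first factor is $itZ_k/\sigma+O((1+Z_k^2)/m)$. The second is $iuA_k+O(A_k^2)$. Hölder's inequality and $|A_k|\le1$ give

$$
|d_k|=O\big(\sqrt{\theta_k/m}\big),\qquad
d_k=-\frac{tu}\sigma\mathbb E[Z_kA_k]+O\Big(\frac{\theta_k^{3/4}}{\sqrt m}+\frac{\theta_k^{1/2}}m\Big).
$$

We have $\sum\theta_k^{3/4}=O(m^{1/4})$ and $\sum\theta_k^{1/2}=O(m^{1/2})$. Hence $\max|d_k|\to0$, $\sum|d_k|=O(1)$ and $\sum d_k\to0$. It follows that $\prod(1+d_k)\to1$.

Next, $\mathbb ER_k=0$ and $|e^{iur}-1-iur|=O(L(r))$ imply $\sum|1-p_k|=O(1)$. Telescoping gives

$$
\Big|\prod(p_k+d_k)-\prod p_k(1+d_k)\Big|\le e^{\sum|d_k|}\,\max|d_k|\,\sum|1-p_k|\to0.
$$

By Lyapunov's central limit theorem, along the subsequence in (b),

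$$
\chi(t/\sigma,u)\to e^{-t^2/2}\,\mathbb Ee^{iuR_\infty}. \tag{5}
$$

*Inversion.* We use the smoothing method of [22, Chapter 10]. The function

$$
g(z)=\frac{2-\cos z-\cos(\sqrt2z)}{z^2}
$$

extends to a continuous, strictly positive, integrable function on $\mathbb R$. It equals $\int\gamma(t)e^{itz}dt$, where $\gamma(t)=\frac12(1-|t|)_++\frac12(\sqrt2-|t|)_+$. For all real $z,v,u$,

$$
\sigma\,\mathbb E\big[g(Z_I-z)e^{iv(Z_I-z)+iuR_I}\big]=\int\gamma(t/\sigma-v)\,e^{-itz/\sigma}\chi(t/\sigma,u)\,dt.
$$

With $u=v=0$, (4) bounds the right side uniformly in $z$. This completes (a).

With $z=z_m$, (4), (5) and dominated convergence show that $\sqrt{2\pi}$ times the right side tends to

$$
2\pi\gamma(-v)\,\mathbb Ee^{iuR_\infty}=\int g(z)e^{ivz}dz\cdot\mathbb Ee^{iuR_\infty}.
$$

By Lévy's continuity theorem, the measures in (b), multiplied by $g$, converge weakly. Since $g$ is continuous and positive, (b) follows. $\square$

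The next lemma is the core of the lower bound.

**Lemma 3.** *Let $G_k\ge0$ be bounded functions of $Y_k$, $0\le k\le m$. Suppose that, for a constant $M'$,*
$$
\mathbb P(G_k=0,\ |Z_k|\le M')\ge1/M'\qquad\text{for all }k. \tag{6}
$$
*Put $U_k=G_k-\mathbb EG_k$, and suppose that $U=\sum_kU_k$ is not almost surely zero. Define*
$$
J_m=\sqrt{2\pi}\,\sigma\,\mathbb E[e^Z;\,U<0],\qquad J_m'=\sqrt{2\pi}\,\sigma\,\mathbb E[e^Z;\,U<0,\,Z<0].
$$
*Then $\liminf J_m\ge1$. If $J_m\to1$, then $J_m'\to1$.*

**Proof.** Since $J'_m\le J_m$, it suffices to show that every subsequence has a further subsequence along which $\liminf J_m'\ge1$ or $\liminf J_m>1$. We pass to subsequences freely.

*Step 1: Huber regression.* Suppose first that $U_k=\rho Z_k$ almost surely for all $k$, with a common $\rho\ne0$. Then $\{U<0\}$ is $\{Z<0\}$ or $\{Z>0\}$, and (3) with $R_k=0$ gives the claim.

Otherwise, consider

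$$
\Phi(\lambda)=\min_{\rho\in\mathbb R}\sum_k\mathbb EL(\lambda U_k-\rho Z_k).
$$

The minimum exists by coercivity. The function $\Phi$ is finite and convex, vanishes at $0$, and is positive for $\lambda>0$. Hence $\Phi(\lambda)=1$ for some $\lambda>0$. Multiplying every $G_k$ by this $\lambda$ changes neither (6) nor $\{U<0\}$, so assume $\lambda=1$.

Let $\rho$ be a minimizer, and put $R_k=U_k-\rho Z_k$ and $R=\sum_kR_k$. Using the first-order condition for $\rho$, we obtain

$$
U=\rho Z+R,\qquad\sum_k\mathbb EL(R_k)=1,\qquad\sum_k\mathbb E[Z_k\psi(R_k)]=0. \tag{7}
$$

Lemma 2 therefore applies, also with one or two indices omitted. We may assume that $R\Rightarrow R_\infty$ and $\rho\to\rho_\infty\in[-\infty,\infty]$. Since $\mathbb E|R_\infty|\le4$, we have $\mathbb P(R_\infty<8)\ge1/2$.

*Step 2: infinite or negative slope.* Suppose $\rho_\infty=+\infty$. For any $\eta,a>0$, the event $\{Z<-\eta,\,R<a\}$ is eventually contained in $\{U<0,\,Z<0\}$. By (3),

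$$
\liminf J_m'\ge e^{-\eta}\,\mathbb P(R_\infty<a).
$$

Letting $\eta\downarrow0$ and $a\uparrow\infty$ gives $\liminf J'_m\ge1$.

Suppose $\rho_\infty<0$. Then eventually $\rho\le-\eta$ for some $\eta>0$, so $\{Z>8/\eta,\,R<8\}\subseteq\{U<0\}$. By (3), $J_m\to\infty$.

It remains to show that $\liminf J_m>1$, along a further subsequence, when $0\le\rho_\infty<\infty$. Fix $\bar\rho\ge1$ with $|\rho|\le\bar\rho$. On the event in (6), $|R_k|\ge\mathbb EG_k-\bar\rho M'$. On the other hand, (7) gives $\mathbb E|R_k|\le3/2$. Thus $\mathbb EG_k$ is uniformly bounded. Since $G_k\ge0$, there is a constant $\kappa$ with

$$
R_k\ge-\kappa(1+|Z_k|). \tag{8}
$$

We distinguish two cases according to the size of

$$
D_m(a)=\sum_k\mathbb E\big[|R_k|;\,R_k<-a\big].
$$

*Step 3: the case $\lim_{a\to\infty}\limsup_mD_m(a)=0$.* For $a\ge1$, let $T_a$ be the centered sum of the variables $R_k$ clipped to $[-a,a]$. By (7), $\mathbb ET_a^2\le2a^2$ and $\sum_k\mathbb E(R_k-a)_+\le1$. As each $R_k$ has mean zero,

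$$
R\ge T_a-1-\sum_k(-a-R_k)_+.
$$

The last sum has mean at most $D_m(a)$. Hence the negative parts $R^-$ are uniformly integrable, and $\mathbb ER^-\to\mathbb ER_\infty^-$. Fatou's lemma and $\mathbb ER^+=\mathbb ER^-$ now give $\mathbb ER_\infty\le0$.

We claim that $\mathbb P(R_\infty<0)>0$. Otherwise $\mathbb E|R|=2\mathbb ER^-\to0$. Put $Q=(\sum_kR_k^2)^{1/2}$. The Marcinkiewicz–Zygmund inequality [23, Section 10.3] states that, for independent centered summands, $\mathbb EQ$ is at most a universal constant times $\mathbb E|R|$. So $\mathbb EQ\to0$. Independence gives

$$
\mathbb P(Q\le1)\sum_k\mathbb E\big[|R_k|;\,|R_k|>1\big]\le\sum_k\mathbb E\Big[|R_k|;\ |R_k|>1,\ \max_{j\ne k}|R_j|\le1\Big]\le\mathbb EQ.
$$

Also, since $e^{-x}\le1-x/2$ on $[0,1]$,

$$
\mathbb Ee^{-Q^2}\le\exp\Big\{-\frac12\sum_k\mathbb E\psi(R_k)^2\Big\}.
$$

These two bounds force $\sum_k\mathbb EL(R_k)\to0$, contradicting (7). This proves the claim.

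For $a,\eta>0$, the open set $\{(z,r):|z|<a,\ \rho_\infty z+r<-\eta\}$ is eventually contained in $\{\rho z+r<0\}$. Apply (3), and then let $a\uparrow\infty$ and $\eta\downarrow0$:

$$
\liminf J_m\ge\mathbb E\int e^z\,\mathbf 1\{\rho_\infty z+R_\infty<0\}\,dz.
$$

If $\rho_\infty=0$, the right side is infinite by the claim. If $\rho_\infty>0$, it equals

$$
\mathbb Ee^{-R_\infty/\rho_\infty}>1-\mathbb ER_\infty/\rho_\infty\ge1.
$$

The first inequality is strict because $R_\infty$ is not almost surely zero.

*Step 4: the remaining case.* Along a subsequence there are $\delta>0$ and $a_m\to\infty$ with $D_m(a_m)\ge2\delta$. Define

$$
E_k=\{R_k<-a_m,\ |Z_k|\le m^{2/5}\}.
$$

By (8) and the fourth-moment bound,

$$
\sum_k\mathbb E\big[|R_k|;\,R_k<0,\,|Z_k|>m^{2/5}\big]=O(m^{-1/5}).
$$

Hence, for large $m$,

$$
\sum_k\mathbb E\big[|R_k|;E_k\big]\ge\delta,\qquad\sum_k\mathbb P(E_k)\le\frac1{L(a_m)}\to0. \tag{9}
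$$

Let $F_k(z)$ be the event that $z<Z-Z_k<z+1$, that $R-R_k<8$, and that no $E_j$ with $j\ne k$ occurs. This event is independent of $Y_k$. We claim that, for large $m$,

$$
\sqrt{2\pi}\,\sigma\,\mathbb P(F_k(z))\ge\tfrac14\qquad\text{for all }k\text{ and }|z|\le m^{0.45}. \tag{10}
$$

To see this, take any sequences $k=k_m$ and $z=z_m$ in this range, and a subsequence on which $R-R_k$ converges in law. The limit has first absolute moment at most $4$. By (3), $\sqrt{2\pi}\,\sigma$ times the probability of the first two conditions has lower limit at least $1/2$. Conditioning on $Y_j$ and applying Lemma 2(a) with $j,k$ omitted shows that the third condition removes probability at most $O(1/\sigma)\sum_j\mathbb P(E_j)=o(1/\sigma)$. This proves (10).

On $E_k$, put $\zeta_k=|R_k|/(2\bar\rho)-Z_k$, which is $O(m^{2/5})$ by (8). On $E_k\cap F_k(\zeta_k)$ we have $Z>|R_k|/(2\bar\rho)$ and, for large $m$,

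$$
U=\rho Z+R\le\tfrac12|R_k|+\bar\rho-|R_k|+8<0.
$$

These events are disjoint for different $k$. Conditioning on $Y_k$ and using (9) and (10),

$$
J_m\ge\frac14\sum_k\mathbb E\big[e^{|R_k|/(2\bar\rho)};E_k\big]\ge\frac\delta4\inf_{r\ge a_m}\frac{e^{r/(2\bar\rho)}}r\to\infty.\qquad\square
$$

### A.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** *Validity.* By (1), the sum $\sum_{k\ge1}s_k$ has mean $\alpha B$ under every $\pi\in\Pi$. Markov's inequality shows that $C^*$ is valid. If $B=0$, the sum vanishes almost surely and validity is immediate.

*Volume of $C^*$.* Where $f_k>0$, we have $1/q_k=e^{h_k+s_k-b_k}$. Thus every rule $C$ satisfies

$$
\mu(C)\ge e^H\,\mathbb E\big[e^Z;\,(Y_0,\dots,Y_m)\in C\big], \tag{11}
$$

with equality if $s_1,\dots,s_m$ are finite on $C$. In particular, for every real $u$,

$$
\Big|\Big\{\sum_{k=1}^ms_k\le B+u\Big\}\Big|=e^H\,\mathbb E[e^Z;Z\le u]\le e^{H+u}. \tag{12}
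$$

This proves part 1.

Now impose Assumptions 4 and 5, and use Lemma 2 with $R_k=0$. Part (b) gives

$$
\sqrt{2\pi}\,\sigma\,\mathbb E[e^Z;-a\le Z\le u]\to e^u-e^{-a}.
$$

By part (a), the event $\{Z<-a\}$ contributes $O(e^{-a})$ on the same scale. Letting $a\to\infty$ shows that, for fixed $u$,

$$
\Big|\Big\{\sum_{k=1}^ms_k\le B+u\Big\}\Big|\sim\frac{e^{H+u}}{\sqrt{2\pi}\,\sigma}. \tag{13}
$$

*Lower bound.* Let $C_m$ be valid, and take $e_k$ from Lemma 1. Put $\beta=(1+\alpha)/2$. Choose a quantile $t_k\in[0,1]$ such that, under $f_k$, the events $\{e_k\ge t_k\}$ and $\{e_k\le t_k\}$ have probabilities at least $\beta$ and $1-\beta$, respectively. Set $G_k=(e_k(Y_k)-t_k)_+$.

The density of $Y_k$ is at most $f_k/\alpha$, including when $k=0$. Therefore $\int e_kf_k\ge\beta t_k+\alpha\mathbb EG_k$. Summing over $k$ gives

$$
\frac\beta\alpha\sum_kt_k+\sum_k\mathbb EG_k\le1. \tag{14}
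$$

We next check (6). It is immediate for $k=0$. For $k\ge1$, (1) and the boundedness of $b_k$ give a constant $a$ such that $\{|s_k-b_k|>a\}$ has $f_k$-probability at most $(1-\beta)/2$. Assumption 4 gives $q_k\ge f_k/M$. Hence

$$
\mathbb P(G_k=0,\ |Z_k|\le a)\ge\frac{1-\beta}{2M},
$$

and (6) holds with a constant independent of $m$ and $C_m$.

Let $U=\sum_k(G_k-\mathbb EG_k)$. If $U=0$ almost surely, then each $G_k$ is almost surely constant, and the constant is zero by (6). In that case $\sum_ke_k(Y_k)\le\sum_kt_k\le\alpha/\beta<1$ almost surely. By (11), $\mu(C_m)\ge e^H\mathbb Ee^Z\ge e^H$, which exceeds the claimed bound by a diverging factor.

Otherwise, (14) gives $\sum_ke_k(Y_k)\le1+U$. So $U<0$ implies $(Y_0,\dots,Y_m)\in C_m$. By (11),

$$
\mu(C_m)\ge J_m\frac{e^H}{\sqrt{2\pi}\,\sigma},\qquad\mu(C_m\cap C^*)\ge J_m'\frac{e^H}{\sqrt{2\pi}\,\sigma}.
$$

Lemma 3 gives $\liminf J_m\ge1$. Since the sequence $C_m$ was arbitrary, this and (13) prove part 2.

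*Uniqueness.* If $\mu(C_m)\sim\Lambda_m$, then $U$ is nondegenerate for large $m$, and $J_m\to1$. Lemma 3 gives $J'_m\to1$. Therefore

$$
\mu(C_m\,\Delta\,C^*)=\mu(C_m)+\mu(C^*)-2\mu(C_m\cap C^*)=o(\Lambda_m).\qquad\square
$$

**Proof of Corollary 1.** Write $\mathbf 1$ for a vector of ones. A region $D$ that covers the effect vector gives a valid rule $C(y_0)=D+y_0\mathbf 1$ with $\mu(C)=|D|$. Hence $\Lambda_m\le\Lambda_m^{\rm pre}$.

For the upper bound, let

$$
S(u)=\Big\{y\in\mathbb R^{m+1}:\sum_{k=0}^ms_k(y_k)\le B+b_0+u\Big\}.
$$

By Markov's inequality, $\pi(S(0))\ge1-\alpha$ for all $\pi\in\Pi$. Since $B+b_0=O(m)$, the smoothness condition gives a constant $u_0$ such that $y+t\mathbf 1\in S(u_0)$ whenever $y\in S(0)$ and $|t|\le1/m$. The Borel set

$$
D=\big\{d\in\mathbb R^m:\ |\{t:(t,d+t\mathbf 1)\in S(u_0)\}|\ge2/m\big\}
$$

therefore contains the effect vector of every $y\in S(0)$. The map $(t,d)\mapsto(t,d+t\mathbf 1)$ preserves volume. Fubini's theorem and (13), applied to $m+1$ coordinates, give

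$$
|D|\le\frac m2|S(u_0)|=O(m)\frac{e^{H+h_0}}{\sigma}=O(m)\Lambda_m.\qquad\square
$$

### A.3 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The indicator of noncoverage is at most

$$
\sum_{k=1}^m\min\{1,\ V_k(X,Y(k))/\hat\tau\}.
$$

The $k$th term involves the test unit only through $(X,Y(k))$. Given $T=0$, this pair has law $w_k(x)P_k(dx)f_k(y\mid x)\,dy$. Replacing $w_k$ by $\tilde w=\hat w_k/\mathbb E_{P_k}\hat w_k$ changes the expectation of the term by at most $\Delta_k/2$.

Condition on the other calibration groups, and put $A=\sum_{j\ne k}\hat a_j$. Append to group $k$ an independent observation from the same group, with index $N=n_k+1$. Denote the resulting weights and scores by $\tilde w_i$ and $V_i$. With the convention $0/0=0$, let

$$
\bar V=\frac{\sum_{i\le N}\tilde w_iV_i}{\sum_{i\le N}\tilde w_i}.
$$

All scores are at most $2$ and $\hat w_k\le\bar w$, so $\bar V\le\hat a_k$. It follows that

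$$
\mathbb E\frac{\tilde w_NV_N}{\hat a_k+A}
\le\mathbb E\frac{\tilde w_NV_N}{\bar V+A}
=\mathbb E\frac{\tilde w_N\bar V}{\bar V+A}
\le\mathbb E\frac{\hat a_k}{\hat a_k+A}.
$$

The equality follows by averaging over the $N$ exchangeable observations. The last inequality uses $\bar V\le\hat a_k$, the independence of $\tilde w_N$ and $\hat a_k$, and $\mathbb E\tilde w_N=1$.

Since $\hat\tau=(\hat a_k+A)/\alpha$, the $k$th term has expectation at most $\alpha\,\mathbb E[\hat a_k/\sum_j\hat a_j]+\Delta_k/2$. Summing over $k$ proves the theorem. $\square$

**Proof of Theorem 3.** Condition on a training sample satisfying Assumption 6. Hölder's inequality gives $v_k\le\int s_k^2q_k\le b_k^{2/3}M^{1/3}$. Thus $B(x)\asymp m$ uniformly in $x$, and

$$
\Big|\frac{\hat s_k}{\hat B}-\frac{s_k}B\Big|=O\Big(\frac{\varepsilon(1+s_k)}m\Big),\qquad V_k\le\frac{\hat s_k}{\hat B}=O\Big(\frac{1+s_k}m\Big).
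$$

Truncation at $2$ changes $\hat s_k/\hat B$ by at most its fourth power. By (1) and Assumption 4,

$$
\int V_k(x,y)f_k(y\mid x)\,dy=\frac{\alpha b_k(x)}{B(x)}+O(\varepsilon/m+m^{-4}).
$$

Let $a_k=\mathbb E[W_{k1}V_{k1}]/\mathbb EW_{k1}$. The condition on the weights gives $a_k=\alpha\int(b_k/B)\,dP_0+O(\varepsilon/m+m^{-4})$. Since $\sum_kb_k(x)=B(x)$,

$$
\sum_ka_k=\alpha+O(\varepsilon+m^{-3}).
$$

Next,

$$
\hat a_k-a_k=\frac{\sum_iW_{ki}(V_{ki}-a_k)+\bar w(2-a_k)}{\sum_iW_{ki}+\bar w}.
$$

By Chebyshev's inequality, with probability $1-O(m/n)$ the $k$th denominator exceeds $n_k/2$ for every $k$. The terms $W_{ki}(V_{ki}-a_k)$ are independent and centered, with variance $O(m^{-2})$. The numerator therefore has expected absolute value $O(\sqrt{n_k}/m+1)$. Summing over $k$ gives

$$
\hat\tau=1+O_p(\delta_m),\qquad\delta_m=\varepsilon+m^{-3}+n^{-1/2}+m/n\to0.
$$

When $\hat\tau<2$, the truncation does not affect the region, and $\hat C(x)=\{\sum_k\hat s_k\le\hat\tau\hat B(x)\}$. By Assumption 6, there is $\eta=O_p(m\delta_m)$, not depending on $x$, such that with probability tending to one,

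$$
\Big\{\sum_ks_k\le B-\eta\Big\}\subseteq\hat C(x)\subseteq\Big\{\sum_ks_k\le B+\eta\Big\}. \tag{15}
$$

We have $\eta=o_p(m)$. Markov's inequality bounds the conditional noncoverage under any coupling by $\alpha B/(B-\eta)=\alpha+o_p(1)$. By (12), $|\hat C(x)|\le e^{H+\eta}$. Theorem 1 and (13) hold along every sequence of densities satisfying Assumptions 4 and 5, so they hold uniformly in $x$. Part 1 follows.

Under the conditions of part 2, $m\delta_m\to0$. For any fixed $u>0$, (15) then holds with $u$ in place of $\eta$, with probability tending to one. On that event, (13) and Theorem 1 give

$$
\sup_x\frac{|\hat C(x)\,\Delta\,C^*(x)|}{\Lambda_m(x)}\le e^u-e^{-u}+o(1).
$$

Letting $u\downarrow0$ proves part 2. $\square$
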